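# Chained Second-Order Bounds for Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main term of a second-order regret bound for $N$ actions is the root of a sum of squares multiplied by $\sqrt{\ln N}$. We show that this product can be replaced by a chaining integral, which counts at every radius the actions whose payoffs stayed close to those of the comparator. Distances are measured in hindsight on the observed payoffs, and the forecaster knows neither these distances, nor the horizon, nor the range. Up to constants, the new bounds are never larger than the corresponding bounds of Cesa-Bianchi, Mansour and Stoltz and of Chen, Luo and Wei. They can be smaller by a factor close to $\sqrt{\ln N}$. With a suitable prior, the integral is optimal up to a universal constant for every geometry of the actions.

## 1. Introduction

In prediction with expert advice, a forecaster repeatedly spreads a unit of mass over $N$ actions and tries to earn almost as much as the best of them. Cesa-Bianchi, Mansour and Stoltz (2007), hereafter CMS, proved that the regret is governed by squared payoffs and not by the number of rounds. Their two main theorems have a leading term of the form $D\sqrt{\ln N}$. In one, $D^2$ is a sum of squared payoffs of a leading action. In the other, it is the cumulative variance of the forecaster.

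Later work improved the constants and the choice of $D$, but kept the form of a product. A product treats all the actions as if they were at distance $D$ from one another. Large pools of actions are seldom like this. They contain groups of similar actions, and finding the best member of a group should cost an amount proportional to the radius of the group. When the groups are known beforehand, chaining achieves this. In the game considered here the actions carry no structure, and two actions that have agreed so far may separate at any round.

We show that chaining is possible all the same. Let $N_k(r)$ be the number of actions whose payoff sequence ends up within Euclidean distance $r$ of that of action $k$. We replace
$$
D\sqrt{\ln N}\qquad\text{by}\qquad \int_0^D\sqrt{\ln\frac{N}{N_k(r)}}\;dr .
$$
The two quantities are equal when $k$ is isolated, and the integral is smaller otherwise. We give sequences of length $n$ on which weighted majority has regret of order at least $n^{3/4}$ for every nonincreasing sequence of learning rates, while the new bound is of order $n^{1/2}$.

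Our forecasters are stacks of copies of the `prod` algorithm of CMS, with one copy for each action and each scale. They never compute a distance, a net or a clustering.

## 2. An overview of the bounds

At round $t$ the forecaster picks a distribution $p_t$ on $N\ge2$ actions, observes $x_t\in\mathbb R^N$, and earns $\hat x_t=p_t\cdot x_t$. Sums over the first $n$ rounds are written $X_{k,n}$ and $\hat X_n$. The regret against action $k$ is $R_{k,n}=X_{k,n}-\hat X_n$, and $R_n=\max_kR_{k,n}$. Put
$$
Q_{k,n}=\sum_{t\le n}x_{k,t}^2,\qquad V_n=\sum_{t\le n}\sum_i p_{i,t}(x_{i,t}-\hat x_t)^2,
$$
$$
M_n=\max_{t\le n}\max_i|x_{i,t}|,\qquad E_n=\max_{t\le n}\max_{i,j}|x_{i,t}-x_{j,t}| .
$$
The leader $k_t^*$ maximizes $X_{k,t}$, with ties going to the smallest $Q_{k,t}$, and $Q_t^*=Q_{k_t^*,t}$.

### 2.1. Known second-order bounds

Theorems 4 and 6 of CMS (in the numbering of the arXiv version) need no prior knowledge. They give, respectively,
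$$
R_n=O\Big(M_n\sqrt{q\ln N}+M_n\ln(nN)\Big),\tag{1}
$$
$$
R_n\le4\sqrt{V_n\ln N}+4E_n\ln N+6E_n .\tag{2}
$$
Here $q$ is a normalized quadratic variation that satisfies $M_n^2q\ge\frac14\max_{t\le n}Q_t^*$. The AdaHedge algorithm of de Rooij et al. (2014) lowers the leading constant in (2) to $2$. Chen, Luo and Wei (2021) obtained, for all $k$ at once,
$$
R_{k,n}=O\Big(\sqrt{Q_{k,n}\ln(nN)}+M_n\ln(nN)\Big).\tag{3}
$$
They also allow predictions to be subtracted from the payoffs. Gaillard, Stoltz and van Erven (2014) proved bounds of this kind for the excess payoffs $x_{k,t}-\hat x_t$.

Quantile bounds replace $\ln N$ by a relative entropy when the comparator is spread over many actions. Second-order versions are due to Koolen and van Erven (2015), Chen et al. (2021), Freund et al. (2026) and Luo (2026). Against the best action, they help only if many actions have nearly the best cumulative payoff. Two actions at Euclidean distance $r$ may differ in cumulative payoff by $r\sqrt n$, so this requirement is quite different from ours.

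### 2.2. Known chaining bounds

Cesa-Bianchi and Lugosi (1999), Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017) run exponential weights along nets built in advance. Gofer et al. (2013) and Cohen and Mannor (2017) discover clusters on-line, at a price polynomial in the number of clusters.

The integral we use is the majorizing measure functional of Fernique (1975) and Talagrand (1987). Audibert and Bousquet (2007) combined such chaining with priors in statistical learning. The closest work is that of Block, Dagan and Rakhlin (2021), who bound the sequential Rademacher complexity of a class by such an integral, with balls measured along a path. The resulting regret bounds are nonconstructive and refer to the worst sequence that the class can produce. For unrestricted bounded payoffs they cannot improve on $\sqrt{n\ln N}$.

### 2.3. Chained second-order bounds

Fix a prior $\pi$ on the actions, with positive entries. Define
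$$
d_n(i,k)^2=\sum_{t\le n}(x_{i,t}-x_{k,t})^2,\qquad
H_{k,n}(r)=\ln\frac1{\pi\{i:d_n(i,k)\le r\}},\qquad
J_{k,n}(D)=\int_0^D\sqrt{H_{k,n}(r)}\,dr .
$$
The function $H_{k,n}$ is nonincreasing and right-continuous, and it vanishes for $r\ge\max_id_n(i,k)$. Moreover,
$$
D\sqrt{H_{k,n}(D)}\;\le\; J_{k,n}(D)\;\le\; D\sqrt{\ln(1/\pi_k)} .\tag{4}
$$

For the uniform prior, our results read as follows, up to universal constants.

- Theorem 1 bounds every $R_{k,n}$ by $J_{k,n}(\infty)+E_n\ln N$. This bound depends only on differences of payoffs, and does not involve the horizon.
- Theorem 2 bounds every $R_{k,n}$ by $J_{k,n}(\sqrt{Q_{k,n}})+\sqrt{Q_{k,n}\ln(4n)}+M_n\ln(nN)$. By (4), this implies (3).
- Theorem 3 keeps the orders of (1) and (2), and also replaces their main terms by the integral, at the cost of a factor of order $\ln\ln\ln N$.

As an illustration, suppose that the actions can be labelled by the grid $\{1/m,\dots,1\}^h$ so that each $x_t$ is $1$-Lipschitz for the supremum norm. Then $H_{k,n}(r)\le h\ln(\sqrt n/r)$ for $r\le\sqrt n$, and so $J_{k,n}(\infty)\le\sqrt{nh}$. The usual main term is $\sqrt{nh\ln m}$. The forecaster obtains this gain without being told the labelling.

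Our numerical constants are larger than those of AdaHedge. The improvement is in the order of magnitude.

## 3. A chain of `prod` forecasters

The algorithm `prod` with rate $1/s$ plays its options in proportion to their weights. It multiplies the weight of an option by $1+z/s$ when that option earns $z$. The following inequality is what allows copies of `prod` to be stacked.

**Lemma 1.** *For all $\alpha,\beta\ge-1/4$,*
$$
\ln(1+\alpha+\beta)\ge\alpha-2\alpha^2+\tfrac12\ln(1+2\beta).
$$

*Proof.* By concavity, the left-hand side is at least $\frac12\ln(1+2\alpha)+\frac12\ln(1+2\beta)$. Now apply $\ln(1+z)\ge z-z^2$, valid for $z\ge-1/2$ (CMS, Lemma 1), to $z=2\alpha$. ∎

Assume for the moment that a number $b_t$ is announced before round $t$, with $0<b_1\le b_2\le\cdots$ and $|x_{i,t}-x_{j,t}|\le b_t$ for all $i,j$. Fix $s_0>0$ and call the numbers $2^ls_0$, $l\in\mathbb Z$, *scales*. A scale $s$ is *live* at round $t$ if $s\ge4b_t$. It was then live at all earlier rounds.

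For each action $j$ and each scale $s$ we define a forecaster $\mathtt{link}(j,s)$. It plays a distribution $p_t(j,s)$ on the actions and earns $y_t(j,s)=p_t(j,s)\cdot x_t$. If $s$ is not live, it plays action $j$. If $s$ is live, it plays
$$
p_t(j,s)=\frac{\sum_iw_t(i\mid j,s)\,p_t(i,s/2)}{\sum_iw_t(i\mid j,s)},\qquad
w_t(i\mid j,s)=\pi_i\prod_{u<t}\Big(1+\frac{y_u(i,s/2)-x_{j,u}}s\Big).
$$
Thus $\mathtt{link}(j,s)$ runs `prod` over the links of the next finer scale, with payoffs translated by those of action $j$. The recursion is finite, and all factors lie in $[3/4,5/4]$.

Translating `prod` by a benchmark goes back to Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014). Letting a base algorithm absorb the quadratic penalty of its master is an idea used by Chen et al. (2021). Here every action is a benchmark at every scale.

Fix a horizon $n$ and a comparator $k$, and write $d$, $H$, $J$ for $d_n$, $H_{k,n}$, $J_{k,n}$. Define
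$$
\Lambda(s)=-\ln\sum_i\pi_i\,e^{-12\,d(i,k)^2/s^2},\qquad
\Gamma(S)=16\,b_n\ln\frac1{\pi_k}+\sum_{\text{scales }s\le S}s\,\Lambda(s).
$$
The sum converges because $0\le\Lambda\le\ln(1/\pi_k)$. Let $z_t(j,s)=y_t(j,s)-x_{j,t}$. This vanishes when $s$ is not live, so $|z_t(j,s)|\le s/4$ in all cases. Put
$$
Z(j,s)=s\sum_{t\le n}\ln\Big(1+\frac{z_t(j,s)}s\Big),\qquad U(j,s)=X_{j,n}+Z(j,s).
$$

**Lemma 2.** *For every action $j$ and every scale $s\ge4b_n$,*
$$
\sum_{t\le n}y_t(j,s)\;\ge\;U(j,s)\;\ge\;X_{k,n}-\Gamma(s)-\frac{4\,d(j,k)^2}s .
$$

*Proof.* The first inequality follows from $\ln(1+z)\le z$.

For the second, take any scale $s$, and let $\tau\in\{0,\dots,n\}$ be the number of rounds up to $n$ at which it is live. In each of these rounds, the total weight of $\mathtt{link}(j,s)$ is multiplied by $1+z_t(j,s)/s$. Hence
$$
e^{Z(j,s)/s}=\sum_i\pi_i\prod_{t\le\tau}\Big(1+\frac{x_{i,t}-x_{j,t}}s+\frac{z_t(i,s/2)}s\Big).
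$$
We apply Lemma 1 to each factor. Since $z_t(i,s/2)=0$ for $\tau<t\le n$, we get
$$
e^{Z(j,s)/s}\ge\sum_i\pi_i\exp\Big(\frac{X_{i,\tau}-X_{j,\tau}+Z(i,s/2)}s-\frac{2\,d_\tau(i,j)^2}{s^2}\Big).\tag{5}
$$
Taking $j=k$ and keeping only the term $i=k$ gives $Z(k,s)\ge Z(k,s/2)-s\ln(1/\pi_k)$. As $Z(k,s)=0$ for $s<4b_1$, it follows that $Z(k,s)\ge-2s\ln(1/\pi_k)$ at every scale.

We now argue by induction over the scales $s\ge4b_n$, for which $\tau=n$. The smallest of them, $s_*$, is less than $8b_n$. Keeping only the term $i=k$ in (5) gives
$$
U(j,s_*)\ge X_{k,n}-2s_*\ln\frac1{\pi_k}-\frac{2\,d(j,k)^2}{s_*},
$$
which implies the claim at $s_*$.

Suppose that the claim holds at scale $s/2$ for all actions. By (5) and $d(i,j)^2\le2d(i,k)^2+2d(j,k)^2$,
$$
e^{U(j,s)/s}\ge\sum_i\pi_i\exp\Big(\frac{X_{k,n}-\Gamma(s/2)}s-\frac{(8+4)\,d(i,k)^2}{s^2}-\frac{4\,d(j,k)^2}{s^2}\Big).
$$
Since $\Gamma(s)=\Gamma(s/2)+s\Lambda(s)$, taking logarithms proves the claim at scale $s$. ∎

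The next lemma turns the sum over scales into an integral over radii.

**Lemma 3.** *For every scale $S$ and every $D\ge0$,*
$$
\Gamma(S)\le28\,J(D)+4S\,H(D)+16\,b_n\ln(1/\pi_k).
$$

*Proof.* Let $a=\sqrt{12}$. Restricting the sum in $\Lambda$ to a ball gives $\Lambda(s)\le H(r)+a^2r^2/s^2$ for all real $s>0$ and $r\ge0$.

Let $r(s)$ be the smallest $r\ge0$ with $\sqrt{H(r)}\le ar/s$. If $r(s)\le D$, then $\Lambda(s)\le2a^2r(s)^2/s^2$. If $r(s)>D$, then $aD/s<\sqrt{H(D)}$, and so $\Lambda(s)\le2H(D)$. In both cases
$$
\Lambda(s)\le2H(D)+\frac{4a^2}{s^2}\int_0^Dr\,\mathbf 1\{r<r(s)\}\,dr .
$$
The condition $r<r(s)$ implies $H(r)>0$ and $s>ar/\sqrt{H(r)}$. Exchanging the order of integration therefore yields
$$
\int_0^S\Lambda(s)\,ds\le2S\,H(D)+4a\,J(D).
$$
Finally, $\Lambda$ is nonincreasing, so $s\Lambda(s)\le2\int_{s/2}^s\Lambda$. We sum over the scales $s\le S$ and use $8a\le28$. ∎

### 3.1. Unknown range of the payoffs (E)

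We remove the announced bounds with the clipping device of Cutkosky (2019). Play $\pi$ up to and including the first round $t_0$ with $E_{t_0}>0$. Then start the algorithm, renumbering the rounds, and give it
$$
\tilde x_t=\frac{E_{t-1}}{E_t}\,x_t,\qquad b_t=E_{t-1}.
$$
Whatever distribution is played at round $t$, its regret against $k$ on $x_t$ exceeds its regret on $\tilde x_t$ by at most $E_t-E_{t-1}$. Including round $t_0$, clipping costs at most $E_n$.

Clipping, or omitting rounds, can only decrease the distances, and hence $\Lambda$, $H$ and $J$. We may therefore state all bounds with the original distances.

The forecaster `chain` uses clipping, takes $s_0=E_{t_0}$, and plays
$$
p_t=\lim_{s\to\infty}p_t(j,s).
$$
This limit exists and does not depend on $j$. Indeed, let $\mathcal C_s$ be the convex hull of $p_t(1,s),\dots,p_t(N,s)$. For live $s$ we have $\mathcal C_s\subseteq\mathcal C_{s/2}$. Every ratio $w_t(i\mid j,s)/\pi_i$ lies between $(1-b_t/s)^t$ and $(1+b_t/s)^t$, so the $\ell_1$-diameter of $\mathcal C_s$ is $O(tb_t/s)$. These nested compact sets thus shrink to a point.

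**Theorem 1.** *For every payoff sequence, every $n$ and every action $k$, the forecaster* `chain` *satisfies*
$$
R_{k,n}\le28\int_0^\infty\sqrt{\ln\frac1{\pi\{i:d_n(i,k)\le r\}}}\;dr+16\,E_n\ln\frac1{\pi_k}+E_n .
$$

*Proof.* Apply Lemma 3 with $D=\max_id_n(i,k)$, so that $H(D)=0$. Insert the result in Lemma 2 and let $s\to\infty$. Then use $b_n\le E_n$ and add the cost of clipping. ∎

The distributions of `chain` do not change when $x_{i,t}$ is replaced by $\alpha x_{i,t}-\mu_t$, for any $\alpha>0$ and any sequence $\mu_t$. The bound is therefore stable under rescalings and translations in the sense of CMS.

The limit need not be computed exactly. Playing $p_t(1,s)$ with $s$ of order $t^3b_t$ changes the total reward by $O(E_n)$. That distribution is a row of a product of $O(\ln(2t))$ stochastic matrices of size $N\times N$.

### 3.2. Unknown quadratic variation of the comparator (Q)

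We now cut the integral at $\sqrt{Q_{k,n}}$. In this subsection we clip with the factor $M_{t-1}/M_t$, after the first round with $M_t>0$, and announce $b_t=2M_{t-1}$. This costs at most $2M_n$ and does not increase any $Q_{k,n}$. We may thus assume that $|x_{i,t}|\le b_t/2$.

**Lemma 4.** *If $|x_{i,t}|\le b_t/2$ for all $i$ and $t$, then for every scale $S\ge8b_n$,*
$$
S\ln\sum_i\pi_i\prod_{t\le n}\Big(1+\frac{y_t(i,S/2)}S\Big)\ge X_{k,n}-\Gamma(S)-\frac{4\,Q_{k,n}}S .
$$

*Proof.* Write $y_t(i,S/2)=x_{i,t}+z_t(i,S/2)$. By Lemma 1, the $i$-th product is at least $\exp\big(U(i,S/2)/S-2Q_{i,n}/S^2\big)$. By Lemma 2 and $Q_{i,n}\le2Q_{k,n}+2d(i,k)^2$, this exponent is at least
$$
\frac{X_{k,n}-\Gamma(S/2)}S-\frac{12\,d(i,k)^2}{S^2}-\frac{4\,Q_{k,n}}{S^2}.
$$
Averaging over $i$ with the weights $\pi_i$ gives the result. ∎

The best scale $S$ depends on $k$. To compete with all scales at once, we add a forecaster $\mathtt{root}(s)$ for each of them. Let $t_s$ be the first round with $tb_t\ge s$, and let $\varepsilon_s=1/(2t_s^2)$.

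- If $s$ is not live, $\mathtt{root}(s)$ plays $\pi$.
- If $s$ is live and $t<t_s$, it copies $\mathtt{root}(s/2)$.
- If $s$ is live and $t\ge t_s$, it follows `prod` with rate $1/s$, started at round $t_s$ and run without translation. The options are $\mathtt{root}(s/2)$, with initial weight $1-\varepsilon_s$, together with each $\mathtt{link}(i,s/2)$ and each action $i$, with initial weight $\varepsilon_s\pi_i/2$ apiece.

At round $t$, all the roots with $s>\max\{4,t\}\,b_t$ agree. The forecaster `chain-Q` plays their common distribution.

**Theorem 2.** *For every payoff sequence, every $n$ and every action $k$, the forecaster* `chain-Q` *satisfies*
$$
R_{k,n}\le40\int_0^{\sqrt{Q_{k,n}}}\sqrt{\ln\frac1{\pi\{i:d_n(i,k)\le r\}}}\;dr+8\sqrt{Q_{k,n}\ln(4n)}+160\,M_n\ln\frac{4n}{\pi_k}.
$$

*Proof.* We first work with the clipped payoffs. Let $g_t(s)$ be the reward of $\mathtt{root}(s)$, and for $s\ge4b_n$ put
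$$
A(s)=s\sum_{t\le n}\ln\big(1+g_t(s)/s\big).
$$
If $t_s\le n$, the final total weight of $\mathtt{root}(s)$ equals $\prod_{t=t_s}^n(1+g_t(s)/s)$. Fix a scale $S\ge8b_n$.

*Scales above $S$.* Let $s>S$. We bound the total weight from below by the weight of $\mathtt{root}(s/2)$, and use Lemma 1 with $\alpha=0$ in every round. This gives
$$
A(s)\ge A(s/2)+s\ln(1-\varepsilon_s)\,\mathbf 1\{t_s\le n\}.
$$
When $t_s\le n$ we have $t_s\ge s/b_n$, so $-s\ln(1-\varepsilon_s)\le s/t_s^2\le b_n^2/s$. For large $s$ we have $\hat X_n\ge A(s)$. Summing over $s>S$, we obtain $\hat X_n\ge A(S)-b_n/8$.

*The scale $S$.* The bounds $b_t$ of the rounds $t\le n$ that precede $t_S$ add up to less than $S$. The map $g\mapsto S\ln(1+g/S)$ is $\frac87$-Lipschitz on $[-S/8,S/8]$. In these rounds, replacing $g_t(S)$ by the reward of any other distribution therefore changes $A(S)$ by at most $\frac87S\le S\ln4$.

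For the remaining rounds, if there are any, we bound the total weight from below by that of the links, and use $\varepsilon_S/2\ge1/(4n^2)$. Altogether,
$$
\hat X_n\ge S\ln\sum_i\pi_i\prod_{t\le n}\Big(1+\frac{y_t(i,S/2)}S\Big)-2S\ln(4n)-\frac{b_n}8.\tag{6}
$$

*Choice of $S$.* We return to the original payoffs. Let $D=\sqrt{Q_{k,n}}$ and $K=4H(D)+2\ln(4n)$. By (6) and Lemmas 3 and 4,
$$
R_{k,n}\le28J(D)+SK+\frac{4D^2}S+16\,b_n\ln\frac1{\pi_k}+\frac{b_n}8+2M_n .
$$
Take for $S$ the smallest scale that is at least $\max\{8b_n,\,D\sqrt{2/K}\}$. Then, using (4),
$$
SK+\frac{4D^2}S\le4D\sqrt{2K}+16\,b_nK\le12J(D)+8D\sqrt{\ln(4n)}+16\,b_nK .
$$
Since $H(D)\le\ln(1/\pi_k)$ and $b_n\le2M_n$, the terms involving $b_n$ and $M_n$ add up to at most $160M_n\ln(4n/\pi_k)$. ∎

**Remark 1.** Three features of the results of Chen et al. (2021) are retained.

(a) The forecaster may be run on $x_{i,t}-\mu_t$, for any $\mu_t$ available at the end of round $t$. Regrets and distances are unchanged, while $Q_{k,n}$ and $M_n$ refer to the translated payoffs. The choice $\mu_t=\hat x_t$ gives a chained bound in terms of excess payoffs.

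(b) Inequality (6) also holds with $x_{i,t}$ in place of $y_t(i,S/2)$, because the actions are options of every root. The $i$-th product is then at least $\exp(X_{i,n}/S-Q_{i,n}/S^2)$. Let $\rho$ be any distribution, $K=\mathrm{KL}(\rho\|\pi)+2\ln(4n)$ and $Q_\rho=\sum_k\rho_kQ_{k,n}$. Jensen's inequality, with the smallest scale $S\ge\max\{8b_n,\sqrt{Q_\rho/K}\}$, gives $\sum_k\rho_kR_{k,n}\le3\sqrt{Q_\rho K}+33M_nK$.

(c) If a bound $M$ on the payoffs is known, take $b_t=2M$, $t_s=1$ and $\varepsilon_s=(2M/s)^2$. A scale $s>S$ then costs at most $8M^2/s$, and the scale $S$ costs $S\ln(2/\varepsilon_S)$. Up to constants, this replaces $\ln(4n)$ in Theorem 2 by $\ln(2+Q_{k,n}/M^2)$, and $M_n$ by $M$.

## 4. Chained bounds for weighted majority

In this section $\pi$ is uniform. To bring in the variance $V_n$, we place weighted majority on top of the links. The same tuning applies when `prod` is placed there instead, and so we improve (1) and (2) together.

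Given $S>0$, take $s_0=S$. The forecaster $\mathtt{top\text{-}V}(S)$ runs the links with the clipping of Section 3.1. It mixes the forecasters $\mathtt{link}(i,S/2)$ with weights proportional to $e^{Y_{i,t-1}/S}$, where $Y_{i,t}$ is the cumulative reward of $\mathtt{link}(i,S/2)$ on the original payoffs. The forecaster $\mathtt{top\text{-}Q}(S)$ uses the clipping of Section 3.2, and mixes the same links by `prod` with rate $1/S$ on their clipped rewards.

**Lemma 5.** *If $S\ge8E_n$, then $\mathtt{top\text{-}V}(S)$ satisfies, for all $k$ and all $D\ge0$,*
$$
R_{k,n}\le\frac{V_n}S+28\,J_{k,n}(D)+4S\,H_{k,n}(D)+18\,E_n\ln N .
$$
*If $S\ge16M_n$, then $\mathtt{top\text{-}Q}(S)$ satisfies the same inequality with $4Q_{k,n}$ and $2M_n$ in place of $V_n$ and $E_n$.*

*Proof.* Consider $\mathtt{top\text{-}V}(S)$. Let $q_{i,t}$ be its normalized weights and $y_{i,t}$ the rewards of the links. By $e^z\le1+z+z^2$ for $|z|\le1$, and then by Jensen's inequality,
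$$
\ln\sum_iq_{i,t}\,e^{(y_{i,t}-\hat x_t)/S}\le\frac1{S^2}\sum_iq_{i,t}(y_{i,t}-\hat x_t)^2\le\frac{V_t-V_{t-1}}{S^2}.
$$
Summing over $t$ gives $\hat X_n\ge S\ln\sum_i\pi_ie^{Y_{i,n}/S}-V_n/S$. By Lemma 2 and the cost of clipping,
$$
Y_{i,n}\ge X_{k,n}-\Gamma(S/2)-8\,d(i,k)^2/S-E_n .
$$
Hence $R_{k,n}\le V_n/S+\Gamma(S)+E_n$. We conclude with Lemma 3 and $1\le2\ln N$.

The clipped reward of $\mathtt{top\text{-}Q}(S)$ is at least the left-hand side in Lemma 4, because $\ln(1+z)\le z$. So its regret is at most $4Q_{k,n}/S+\Gamma(S)+2M_n$, and Lemma 3 applies again. ∎

The best $S$ may move in either direction over time, so a plain doubling trick does not suffice. We search for it by bisection. Let
$$
m=\lceil\log_2(16\ln N)\rceil,\qquad\lambda=\lceil\log_2(m+2)\rceil .
$$
The number $\lambda$ grows like $\log_2\ln\ln N$, and it is at most $4$ for $N\le e^{1024}$.

**Theorem 3.** *Let $(W_n,\Delta_n)$ stand either for $(V_n,E_n)$ or for $(\max_{t\le n}Q_t^*,\,2M_n)$. In each case there is a forecaster, using no knowledge of the payoffs or of the horizon, such that for all payoff sequences and all $n$,*
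$$
R_n\le C\min\Big\{\sqrt{W_n\ln N}+\Delta_n\ln N,\;\;\lambda\big(J_n^*+\sqrt{W_n}+\Delta_n\ln N\big)\Big\}.
$$
*Here $C$ is a universal constant and $J_n^*=\max_{t\le n}J_{k_t^*,t}\big(\sqrt{W_n}\big)$.*

The Appendix describes the forecaster and proves the theorem. Unlike Theorems 1 and 2, the statement refers to the successive leaders. We do not attempt a bound in $V_n$ for each action separately, since Marinov and Zimmert (2021) showed that $\sqrt{V_n\ln(1/\varepsilon)}$ cannot be achieved against all $\varepsilon$-quantiles at once.

## 5. How sharp are the bounds?

### 5.1. A separation from earlier bounds

Let $\pi$ be uniform, let $N\ge4$ be even, and let $n=4T$ with $T\ge\ln N$. Give half of the actions the sign $\sigma_i=1$ and the others the sign $\sigma_i=-1$. For arbitrary signs $\xi_1,\dots,\xi_T$, set
$$
x_{i,2u-1}=\sigma_i\xi_u,\qquad x_{i,2u}=-\sigma_i\xi_u\qquad(u\le T).
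$$
In each of the last $2T$ rounds, one action $k$ earns $\delta=\sqrt{(\ln N)/T}$ and the others earn $0$.

**Proposition 1.** *On this sequence, the bounds of Theorems 1, 2 and 3 on $R_n$ are respectively*
$$
O(\sqrt n+\ln N),\qquad O(\sqrt{n\ln n}+\ln N),\qquad O\big(\lambda(\sqrt n+\ln N)\big).
$$
*The forecaster $p_{i,t}\propto e^{\eta_tX_{i,t-1}}$ has regret at least $\frac1{10}\sqrt{n\ln N}$ for every nonincreasing sequence $\eta_t\in[0,\infty]$.*

*Proof.* At all times, two actions of the same sign are within distance $\sqrt{2\ln N}$, and any two actions are within distance $\sqrt{10T}$. So $J_{i,t}(\infty)\le\sqrt2\ln N+\sqrt{10T\ln2}$ for all $i$ and $t$. Also $E_n=2$, $M_n=1$, and $V_n,Q_{i,n}\le n$. This proves the upper bounds.

Let $\eta=\eta_{2T}$. Weighted majority earns $0$ at round $2u-1$ and $-\tanh\eta_{2u}$ at round $2u$. Its regret against $k$ over the first half is thus at least $T\tanh\eta$, and over the second half it is nonnegative.

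If $\eta\ge\delta/4$, the regret is at least $T\tanh(\delta/4)\ge T\delta/5$. Otherwise $\eta_tX_{k,t-1}\le\frac12\ln N$ throughout the second half, so $p_{k,t}\le1/2$ there and the regret is at least $T\delta$. Finally, $T\delta=\frac12\sqrt{n\ln N}$. ∎

The lower bound covers AdaHedge and the forecaster behind (2). For $\ln N$ of order $\sqrt n$, it is of order $n^{3/4}$, while Theorem 1 gives $n^{1/2}$.

The bounds (1) and (3) are also of order at least $\sqrt{n\ln N}$ here, because $Q_{k,n}\ge2T$. The variants of (3) do not help:

- For any on-line translation, $\sum_{t\le2T}(x_{i,t}-\mu_t)^2\ge2T$ for the actions of one sign, and $k$ may be chosen among them.
- If the $\xi_u$ are independent uniform signs, any prediction of $x_{k,t}$ has expected cumulative squared error at least $T$.
- A comparator $\rho$ with $\rho_k\le1/2$ trails action $k$ by at least $T\delta$. Any other $\rho$ has $\mathrm{KL}(\rho\|\pi)\ge\frac12\ln N-\ln2$.

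### 5.2. Lower bounds

We first show that the main term of Theorem 1 is optimal for every configuration of distances.

**Proposition 2.** *There is a universal $c>0$ with the following property. For any distinct points $a_1,\dots,a_N\in\mathbb R^h$ there is a prior $\pi$ such that, for every forecaster and every $\varepsilon>0$, some payoff sequence satisfies*
$$
d_n(i,j)=\|a_i-a_j\|_2\ \text{ for all }i,j,\qquad E_n\le\varepsilon,\qquad R_n\ge c\max_kJ_{k,n}(\infty).
$$

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^h$. The majorizing measure theorem (Talagrand, 1987) states that, for a universal constant $K_0$, some probability $\pi$ satisfies
$$
\max_k\int_0^\infty\sqrt{\ln\frac1{\pi\{i:\|a_i-a_k\|_2\le r\}}}\;dr\le K_0\,\mathbb E\max_i\,a_i\cdot g .
$$
Split $n=hT$ rounds into $h$ groups of $T$ rounds. In the $l$-th group let $x_{i,t}=\xi_ta_{i,l}/\sqrt T$, with independent uniform signs $\xi_t$. The distances are as required for every realization, and $E_n\to0$ as $T\to\infty$.

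Every forecaster has $\mathbb E\hat X_n=0$. By the central limit theorem and the boundedness of second moments, $\mathbb E\max_iX_{i,n}\to\mathbb E\max_ia_i\cdot g$. For large $T$, some realization therefore satisfies the claim with $c=1/(2K_0)$. ∎

The next result shows that the remainder $E_n\ln N$ is needed, even when half of the actions are arbitrarily close to the comparator.

**Proposition 3.** *Let $\pi$ be uniform and let $N\ge4$ be even. For every forecaster there are a payoff sequence and an action $k$ with $E_n\le2$, $J_{k,n}(\infty)\le1$ and $R_{k,n}\ge\frac12\ln(N/2)$.*

*Proof.* Let $L=\ln(N/2)$ and $\delta=L/n$. Half of the actions always earn $0$. Each of the others, independently, earns $\delta$ per round until it fails. Failure has probability $\delta/(1+\delta)$ in each round. The action earns $-1$ in the round of its failure and $0$ afterwards.

All payoffs have conditional mean zero, so $\mathbb E\hat X_n=0$. An action of the second kind survives all $n$ rounds with probability $(1+\delta)^{-n}\ge2/N$. Hence some action survives with probability at least $1-1/e$.

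Let $k$ be a survivor if there is one, and a zero action otherwise. Then $\mathbb ER_{k,n}\ge L/2$. The zero actions are within distance $L/\sqrt n$ of $k$, and all actions are within distance $\sqrt{(1+\delta)^2+L^2/n}$ of $k$. So $J_{k,n}(\infty)\le\sqrt{\ln2}+o(1)$ as $n\to\infty$, uniformly over the realizations. It remains to take $n$ large. ∎

Finally, the term $\sqrt{Q_{k,n}\ln(4n)}$ of Theorem 2 cannot be dropped, because of a trade-off of the kind found by Even-Dar et al. (2008). Take two actions, with $x_{1,t}=0$ and with $x_{2,t}$ independent uniform signs. If $R_{1,n}\le\alpha$ and $R_{2,n}\le\beta\sqrt n$ always hold, with $\alpha\ge0$, then
$$
0=\mathbb E\hat X_n\ge-\alpha+\mathbb E\big(X_{2,n}-\beta\sqrt n\big)_+ .
$$
For constant $\beta$, this forces $\alpha$ to be of order at least $\sqrt n$.

## 6. Discussion and open problems

The main term of a second-order bound need not charge $\sqrt{\ln N}$ at the full scale of the payoffs. It is enough to pay, at each radius, for the mass of the ball around the comparator, even though the balls are known only when the game is over. The prior is the only object fixed in advance.

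We leave three questions open.

- Can the factor $\lambda$ be removed from Theorem 3, and can its restarts be avoided?
- Can the integral be combined with the leading constant $2$ of AdaHedge?
- The links keep $N^2$ weights per scale. Can the same bounds be achieved with nearly linear work in $N$?

## Appendix: Proof of Theorem 3

Write $\mathtt{top}(S)$ for $\mathtt{top\text{-}V}(S)$ in the first case and for $\mathtt{top\text{-}Q}(S)$ in the second. In both cases $W_t$ and $\Delta_t$ are nondecreasing and are known after round $t$. Moreover $R_t-R_{t-1}\le\Delta_t$.

**Runs.** A *run* with scale $S$ and tolerance $B$ starts $\mathtt{top}(S)$ afresh after some round $u$. It stops after the first round $t$ with $R_t-R_u>B$.

With $k=k_t^*$ we have $R_t-R_u\le R_{k,t}-R_{k,u}$, which is the regret against $k$ within the run. Variances, sums of squares, ranges and distances within the run are at most their values over the rounds $1,\dots,t$. By Lemma 5, a run that stops at round $t$ with $S\ge8\Delta_t$ therefore satisfies, for $k=k_t^*$ and all $D\ge0$,
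$$
B<\frac{4W_t}S+28\,J_{k,t}(D)+4S\,H_{k,t}(D)+18\,\Delta_t\ln N.\tag{7}
$$

**Stages.** A *stage* with budget $B$ begins with one run of tolerance $\lambda B$ and scale $\lambda B/(16\ln N)$. It then bisects the candidate scales $B,B/2,\dots,2^{-m}B$. While candidates remain, it performs a run of tolerance $B$ with a median candidate $S$. Suppose that this run stops at round $t$.

- If $S<8\Delta_t$ or $SB<8W_t$, then $S$ is declared *too small*. It is discarded together with all smaller candidates.
- Otherwise $S$ is declared *too large*. It is discarded together with all larger candidates.

After at most $\lambda$ such runs no candidate is left, and the stage is *complete*. A stage is also abandoned at the end of any round with $\Delta_t>B$. In either case, the next stage has budget $\max\{2B,\Delta_t\}$.

The forecaster plays $\pi$ up to and including the first round $t_0$ with $\Delta_{t_0}>0$, and then opens a stage with budget $\Delta_{t_0}$. For $n\le t_0$ we have $R_n\le\Delta_n$, so we assume $n>t_0$.

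**The regret in terms of the last budget.** The tolerances of a stage add up to at most $2\lambda B$. Each of its runs except the last exceeds its tolerance by at most $B$. The last one exceeds it by at most the next budget, or by at most $\Delta_n$ in the final stage. The regret up to round $t_0$ is at most the first budget.

Let $\bar B$ be the budget of the stage containing round $n$. Since budgets at least double,
$$
R_n\le2(3\lambda+1)\bar B+\Delta_n\le8\lambda\bar B+\Delta_n.\tag{8}
$$
If this stage is the first one, or follows an abandoned stage, then $\bar B\le2\Delta_n$. The theorem follows in this case because $\lambda=O(\ln N)$. Otherwise $\bar B=2B$, where $B$ is the budget of a complete stage. We bound such a budget in two ways.

**First bound.** Consider the opening run of the complete stage. If its scale is less than $8\Delta_n$, then $\lambda B<128\Delta_n\ln N$. Otherwise, (7) with tolerance $\lambda B$ and $D=0$ gives
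$$
\lambda B<\frac{64\,W_n\ln N}{\lambda B}+\frac{\lambda B}4+18\,\Delta_n\ln N .
$$
Solving this quadratic inequality, we find in both cases that
$$
\lambda B\le10\sqrt{W_n\ln N}+128\,\Delta_n\ln N.\tag{9}
$$

**Second bound.** Suppose that $S$ was declared too large at round $t$. Then (7) applies and $4W_t/S\le B/2$. So, for $k=k_t^*$ and all $D\ge0$,
$$
B\le56\,J_{k,t}(D)+8S\,H_{k,t}(D)+36\,\Delta_n\ln N.\tag{10}
$$
The bisection ends in one of three ways.

1. The largest candidate $B$ was declared too small. Then $B<8\Delta_n$ or $B<\sqrt{8W_n}$.
2. The smallest candidate was declared too large. It is at most $B/(16\ln N)$, so (10) with $D=0$ gives $B\le72\Delta_n\ln N$.
3. Some $S$ was declared too large and $S/2$ was declared too small. If $S<16\Delta_n$, then (10) with $D=0$ gives $B\le164\Delta_n\ln N$. Otherwise $SB<16W_n$. We then take $D=\sqrt{W_n}$ in (10) and use (4) to get
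$$
B\le56J_n^*+\frac{128\,(J_n^*)^2}B+36\,\Delta_n\ln N .
$$
This implies $B\le59J_n^*+36\Delta_n\ln N$.

In all three cases,
$$
B\le59\,J_n^*+3\sqrt{W_n}+164\,\Delta_n\ln N.\tag{11}
$$
Substituting (9) and (11) in (8) proves the theorem. ∎
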